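\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cE}{{\cal E}}
\newcommand{\uh}{\underline{h}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Restricted Gaussian Oracles That Are Exact\\ for Every Convex Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Chen implement the restricted Gaussian oracle (RGO) by a rejection sampler that is exact for every convex potential. The Lipschitz constant $M$ affects only its running time. Their stepsize, of order $1/(M^2d)$, has since been enlarged by a factor $d$, but only by methods whose correctness depends on a valid regularity bound. We ask whether the factor $d$ is the price of unconditional exactness, and show that it is not. First, their sampler is already dimension-free along the Markov chain that calls it. If the initial point is randomly perturbed, then with stepsize $1/M^2$ every iteration needs fewer than $5.1$ proposals in expectation, without a warm start. From the minimizer, the first iteration can need $\exp(\Omega(\sqrt d))$ proposals. Second, we construct an RGO that is exact for every convex potential and is efficient at every center. For $\alpha$-H\"older subgradients, including the smooth case, it reduces the dimension dependence of the stepsize from $d$ to $d^{\alpha/(1+\alpha)}$. Finally, an RGO that is always exact and uses only function values needs $d$ queries.
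\end{abstract}

\section{Introduction}\label{sec:intro}

Drawing a sample from a density proportional to $\exp(-f)$ on $\R^d$ is a basic task in statistics and machine learning, and the potential $f$ is often convex without being smooth. Algorithms for this task are tuned to a regularity constant of $f$, such as its Lipschitz constant $M$, which is seldom known. In convex optimization, cutting planes can certify a solution whatever the constant is. In sampling, a wrong constant usually yields a biased sample and no warning.

The method of Liang and Chen \cite{LC21} is an exception. It follows the alternating sampling framework (ASF) of \cite{LST21}, which has the correct invariant law for every stepsize $\eta$. Each iteration calls a restricted Gaussian oracle (RGO), and \cite{LC21} implements this call by rejection sampling under an envelope obtained from cutting planes. Convexity alone makes the envelope valid, so a bad stepsize costs time and never causes bias. We call such an implementation \emph{promise-free}.

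The analysis in \cite{LC21} requires $\eta=\cO(1/(M^2d))$. Later implementations \cite{GLL22,FYC23,CCDR26,VN26} remove the factor $d$, but they abandon the envelope, and their output is guaranteed only under a regularity bound. It is then natural to ask: \emph{is the factor $d$ the price of being promise-free?}

{\bf Our contributions.} We give two negative answers. The first requires no new RGO. We start ASF from a density proportional to $\exp(-\|x-x^0\|/\sqrt\eta)$, where $x^0$ is arbitrary. With $\eta\le1/M^2$, the rejection sampler of \cite{LC21} then makes fewer than $5.1$ proposals in expectation, at every iteration and in every dimension (Theorem \ref{thm:chain}). A single cutting plane is enough. If ASF starts at the minimizer, as it does in \cite{LC21}, the restriction $\eta=\cO(1/(M^2d))$ is necessary (Proposition \ref{prop:sharp}). The factor $d$ is thus caused by the initialization. The resulting complexity for total variation error $\varepsilon$ is $\cO(M^2\cM_2\log(2/\varepsilon))$, compared with $\tilde\cO(M^2d\cM_4^{1/2}\varepsilon^{-1})$ in \cite{LC21}, where $\cM_p$ is a $p$-th moment of the target.

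The second answer is a new promise-free RGO that is efficient at every center (Theorem \ref{thm:every}). Suppose that
\begin{equation}\label{eq:holder}
\|f'(u)-f'(v)\|\le L\|u-v\|^\alpha\quad\text{for all }u,v\in\R^d,
\end{equation}
where $\alpha\in[0,1]$. The Lipschitz case is $\alpha=0$, $L=2M$, and the smooth case is $\alpha=1$. After the usual approximate proximal step, our RGO makes $\cO(1)$ expected queries for stepsizes of order $L^{-2/(1+\alpha)}d^{-\alpha/(1+\alpha)}$. It is told neither $\alpha$ nor $L$. For $\alpha>0$, we know of no earlier exact RGO at this stepsize, even with known constants. We also prove that subgradients are indispensable: a promise-free RGO based on function values needs $d$ queries (Theorem \ref{thm:values}).

{\bf Related Work.} ASF was introduced in \cite{LST21} and analyzed under weaker assumptions in \cite{CCSW22}. The RGO of \cite{LC21} was extended to \eqref{eq:holder} in \cite{LC24}, still with the factor $d$. Approximate RGOs with larger stepsizes appear in \cite{GLL22,FYC23,CCDR26}. The closest result to ours is due to Vence-Nogueira \cite{VN26}, who gives an exact RGO with fewer than $164$ expected value queries, provided that $f$ is $M$-Lipschitz and $\eta\le1/M^2$. Neither \cite{FYC23} nor \cite{VN26} needs convexity. By Theorem \ref{thm:values}, the guarantee of \cite{VN26} cannot be made promise-free in its oracle model. Section \ref{sec:every} borrows several devices from these papers, and we identify them there. Table \ref{tab:t1} summarizes the comparison.

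\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Result & $\alpha$ & $1/(\eta L^{2/(1+\alpha)})$ & Error & Promise-free & Centers\\ \hline
\cite{LC21,LC24} & $[0,1]$ & $d$ & $0$ & yes & all\\ \hline
\cite{FYC23} & $[0,1]$ & $d^{\alpha/(1+\alpha)}\log(1/\zeta)$ & $\zeta$ & no & all\\ \hline
\cite{VN26} & $0$ & $1$ & $0$ & no & all\\ \hline
Theorem \ref{thm:chain} & $0$ & $1$ & $0$ & yes & those of ASF\\ \hline
Corollary \ref{cor:holder} & $[0,1]$ & $d^{\alpha/(1+\alpha)}$ & $0$ & yes & all\\ \hline
\end{tabular}
\caption{Stepsizes, up to constants, at which an RGO makes $\cO(1)$ expected queries after its proximal step, if it has one. The error is in total variation.}\label{tab:t1}
\end{table}

Averaging the cost of rejection over the center is familiar from sampling in convex bodies \cite{KVZ24,DL25}. Those bounds grow with the warmness of the start, which can be exponential in $d$. We replace warmness by a regularity property that an explicit cold start has and that ASF preserves. An $L^2$ analogue of this preservation is studied in \cite{Wib25}. Other recent work lowers the total cost of approximate sampling through accelerated dynamics or approximate RGOs for smooth potentials \cite{YGC26,Guo26}. Our subject is the exact oracle, and we do not claim that ASF is the fastest outer loop.

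{\bf Organization.} Section \ref{sec:form} fixes the model. Section \ref{sec:key} analyzes rejection sampling along ASF, and Section \ref{sec:total} derives the total complexity. Section \ref{sec:every} treats arbitrary centers and semi-smooth potentials. Section \ref{sec:conclusion} concludes. Auxiliary lemmas are in Appendix \ref{sec:tech}, and all proofs not given in the text are in Appendix \ref{sec:proofs}.

\section{Problem formulation and promise-free oracles}\label{sec:form}

Throughout, $f:\R^d\to\R$ is convex. A query at $x$ returns $f(x)$ and $f'(x)$, where $f'$ is a fixed measurable selection of subgradients. Complexity is the number of queries, and arithmetic is exact. We write $\gamma=\cN(0,I)$, and $\xi$ denotes a random vector with law $\gamma$. For a center $y\in\R^d$ and a stepsize $\eta>0$, let
\[
\pi_y(x)\propto\exp\Big(-f(x)-\frac{\|x-y\|^2}{2\eta}\Big),\qquad
P\phi(y):=\E\,\phi(y+\sqrt\eta\,\xi),\qquad \Pi\phi(y):=\int\phi\,d\pi_y .
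\]
An RGO is a procedure that draws from $\pi_y$. A known term $\mu\|x-x^0\|^2/2$ in the potential only changes $y$ and decreases $\eta$ in this task, so we omit it. When $\exp(-f)$ is integrable, Algorithm \ref{alg:ASF} has invariant law $\pi\propto\exp(-f)$.

\begin{algorithm}[H]
\caption{Alternating sampling framework \cite{LST21}}\label{alg:ASF}
\begin{algorithmic}
\STATE 0. Draw $X_0\sim\rho_0$ and set $k=0$;
\STATE 1. Draw $Y_k\sim\cN(X_k,\eta I)$;
\STATE 2. Draw $X_{k+1}\sim\pi_{Y_k}$, increase $k$ by one, and go to step 1.
\end{algorithmic}
\end{algorithm}

\begin{definition}
An RGO is promise-free if, for every convex $f:\R^d\to\R$, every $y$ and every $\eta>0$, it stops almost surely and its output has law exactly $\pi_y$.
\end{definition}

The RGOs of \cite{LC21} have the following form.

\begin{algorithm}[H]
\caption{RGO by rejection under an affine minorant}\label{alg:rej}
\begin{algorithmic}
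\STATE 1. Compute an affine function $\ell\le f$, and let $s$ be its slope;
\STATE 2. Draw $X\sim\cN(y-\eta s,\eta I)$;
\STATE 3. Return $X$ with probability $\exp(\ell(X)-f(X))$; otherwise go to step 2.
\end{algorithmic}
\end{algorithm}

The proposal has density proportional to $\exp(-\ell(x)-\|x-y\|^2/(2\eta))$, so Algorithm \ref{alg:rej} is promise-free. Put $\ell_*:=\min_x\{\ell(x)+\|x-y\|^2/(2\eta)\}=\ell(y)-\eta\|s\|^2/2$. Since $Pe^{-\ell}(y)=e^{-\ell_*}$, the number $N$ of proposals satisfies
\begin{equation}\label{eq:N}
\E[N\mid y,\ell]=\frac{e^{-\ell_*}}{Pe^{-f}(y)}.
\end{equation}
When $f$ is $M$-Lipschitz, all we ask of step 1 is that, for some $\delta\ge0$,
\begin{equation}\label{eq:ell}
\ell_*\ge f(y)-\frac{\eta M^2}{2}-\delta .
\end{equation}
The single cut $\ell=f(y)+\inner{f'(y)}{\cdot-y}$ satisfies \eqref{eq:ell} with $\delta=0$. In particular, the optimal value of the proximal subproblem $\min_x\{f(x)+\|x-y\|^2/(2\eta)\}$ is at least $f(y)-\eta M^2/2$. In \cite{LC21}, $\ell_*$ equals this value when an optimization oracle is used, and is within $\delta$ of it when the bundle method is run with tolerance $\delta$. Hence both versions satisfy \eqref{eq:ell}.

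Let $C_P$ be the Poincar\'e constant of $\pi$, that is, the least constant such that $\mathrm{Var}_\pi\phi\le C_P\E_\pi\|\nabla\phi\|^2$ for all smooth $\phi$. We use the following result in Section \ref{sec:total}.

\begin{theorem}[Theorem 4 of \cite{CCSW22}]\label{thm:outer}
The law $\rho_k$ of $X_k$ satisfies $\chi^2(\rho_k\|\pi)\le(1+\eta/C_P)^{-2k}\chi^2(\rho_0\|\pi)$.
\end{theorem}

\section{Key result: rejection sampling is dimension-free along ASF}\label{sec:key}

In this section and the next, $f$ is $M$-Lipschitz and $\exp(-f)$ is integrable. We run Algorithm \ref{alg:ASF} with Algorithm \ref{alg:rej} as its RGO, and $N_k$ denotes the number of proposals at the center $Y_k$.

\subsection{Starting from a spread-out distribution}

Here is the intuition. The logarithm of \eqref{eq:N} behaves like $\eta/2$ times a local average of the Laplacian $\Delta f$, and it can be of order $M\sqrt{\eta d}$ at a given center. However, integration by parts gives $\int p\,\Delta f\le M\int\|\nabla p\|$ for a density $p$. Expensive centers are therefore rare under any slowly varying density. The next two lemmas lead to a rigorous bound on the cost itself.

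Call a positive function $K$-log-Lipschitz if its logarithm is $K$-Lipschitz. The first lemma shows that ASF preserves this property.

\begin{lemma}\label{lem:regular}
If $\rho_0$ has a $\lambda$-log-Lipschitz density, then for every $k\ge0$ the density of $Y_k$ has the form $v_k\,Pe^{-f}$, where $v_k$ is $(M+\lambda)$-log-Lipschitz.
\end{lemma}

The factor $Pe^{-f}$ cancels the denominator of \eqref{eq:N}. It remains to compare $\int v_ke^{-f}$ with $\int v_kPe^{-f}=1$. A pointwise comparison would depend on the dimension, but the following integrated one does not.

\begin{lemma}\label{lem:heat}
Let $a,b$ be positive measurable functions such that $ab$ is integrable and $K$-log-Lipschitz. Then
\[
\int a\,Pb\ \ge\ e^{-\eta K^2/8}\int ab .
\]
\end{lemma}

\begin{proof}
Let $p(x,y)$ be the symmetric kernel of $P$, and let $\psi=\sqrt{ab}$. The inequality between arithmetic and geometric means gives
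\[
\int a\,Pb=\iint p(x,y)\,\frac{a(x)b(y)+a(y)b(x)}2\,dx\,dy\ \ge\ \iint p(x,y)\psi(x)\psi(y)\,dx\,dy .
\]
We may assume that $\int\psi^2=1$. Since $\|\nabla\psi\|\le K\psi/2$ almost everywhere, we have $\int\|\nabla\psi\|^2\le K^2/4$. Let $\hat\psi$ be the unitary Fourier transform of $\psi$, so that $|\hat\psi|^2$ is a probability density. By Plancherel's identity and Jensen's inequality, the last double integral equals
\[
\int e^{-\eta\|\omega\|^2/2}|\hat\psi(\omega)|^2d\omega\ \ge\ \exp\Big(-\frac\eta2\int\|\nabla\psi\|^2\Big)\ \ge\ e^{-\eta K^2/8}.\qedhere
\]
\end{proof}

Combining the two lemmas gives our first main result.

\begin{theorem}\label{thm:chain}
Assume that $\rho_0$ has a $\lambda$-log-Lipschitz density and that \eqref{eq:ell} holds at every call. Then, for every $\eta>0$ and $k\ge0$,
\begin{equation}\label{eq:main}
\E N_k\le\exp\Big(\delta+\frac{\eta M^2}{2}+\frac{\eta(2M+\lambda)^2}{8}\Big).
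\end{equation}
In particular, if $\rho_0\propto\exp(-\|x-x^0\|/\sqrt\eta)$ for some $x^0\in\R^d$, $\eta\le1/M^2$ and $\delta=0$, then $\E N_k\le e^{13/8}<5.1$.
\end{theorem}

This initial law needs no query and no knowledge of $M$. To sample it, move from $x^0$ in a uniformly random direction by $\sqrt\eta$ times a $\mathrm{Gamma}(d,1)$ variable. The bound \eqref{eq:main} does not depend on how far $x^0$ is from the bulk of $\pi$.

\subsection{Sharpness}

The next result shows that neither the random start nor the exponential dependence on $\eta M^2$ can be dropped.

\begin{proposition}\label{prop:sharp}
Let $f=M\|\cdot\|$. For any choice of the minorant $\ell$, the following statements hold:
\begin{itemize}
\item[a)] if $X_0=0$, then $\E N_0\ge\exp\big(0.33\,M\sqrt{\eta d}-\eta M^2/2\big)$;
\item[b)] if $X_0\sim\pi$, and $\eta$ and $M$ are fixed, then $\liminf_{d\to\infty}\E N_0\ge\exp(\eta M^2/2)$.
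\end{itemize}
\end{proposition}

\section{Total complexity for non-smooth potentials}\label{sec:total}

We now check that the random start does not slow convergence. The perturbation has length about $d/M$, and the target is always at least this wide. Let $\cM_2:=\E_\pi\|X-x^0\|^2$.

\begin{theorem}\label{thm:total}
Let $\varepsilon\in(0,1)$, $\eta=1/M^2$ and $\rho_0\propto\exp(-M\|x-x^0\|)$, and use the single cut at the center in Algorithm \ref{alg:rej}. If
\[
k=2\Big\lceil M^2\Big(6\sqrt{C_P\cM_2}+4C_P\log\frac2\varepsilon\Big)\Big\rceil ,
\]
then $\|\rho_k-\pi\|_{\rm TV}\le\varepsilon$. The expected number of queries is at most $6.1k$, and only $k$ of them use the subgradient.
\end{theorem}

Log-concavity implies $C_P=\cO(\cM_2)$ \cite{Bob99}, which gives the bound $\cO(M^2\cM_2\log(2/\varepsilon))$ stated in the introduction.

\section{An RGO for arbitrary centers and semi-smooth potentials}\label{sec:every}

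By Proposition \ref{prop:sharp}(a), no choice of $\ell$ makes Algorithm \ref{alg:rej} dimension-free at all centers. This section constructs a promise-free RGO that is. From now on, $f$ is any finite convex function.

Fix an affine minorant $\ell\le f$ with slope $s$, and put
\[
c:=y-\eta s,\qquad h(z):=(f-\ell)(c+\sqrt\eta\,z),\qquad h'(z):=\sqrt\eta\,\big(f'(c+\sqrt\eta\,z)-s\big).
\]
The function $h$ is convex and nonnegative. If $z$ has law proportional to $e^{-h}\gamma$, then $c+\sqrt\eta\,z\sim\pi_y$. Set
\[
R:=5\sqrt d,\qquad B:=\{z:\|z\|\le2R\},\qquad n:=\lceil10R\rceil,\qquad K:=\sup_{z\in B}\|h'(z)\|<\infty .
\]
The algorithm does not know $K$. It has a threshold $\Lambda\in(0,1]$, which defines
\[
A:=\{z:\|z\|\le R,\ h(z)\le R,\ \|h'(z)\|\le\Lambda\},\qquad w(z,z'):=e^{h(z')-h(z)}\,\mathbf 1_A(z').
\]
The first marginal of $w\cdot(\gamma\otimes\gamma)$ is a multiple of $e^{-h}\gamma$. Comparing two Gaussian points in this way goes back to \cite{GLL22,FYC23}. The difficulty is to sample the excess $(w-e)_+$ on the set
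\[
\cE:=\{(z,z'):\|z\|\le R,\ z'\in A,\ H>1\},\qquad H:=h(z')-h(z).
\]

\subsection{Replacing the promise by a Lipschitz envelope}

The cutoff $\mathbf 1_A$ allows convexity to take the place of a Lipschitz bound. As in concentration inequalities for convex functions \cite{Led01}, consider
\[
\uh(u):=\min_{z\in B}\{h(z)+\Lambda\|u-z\|\}.
\]
This function is convex and $\Lambda$-Lipschitz. It cannot always be evaluated exactly with finitely many queries, but approximate subgradients will suffice for an exact sample.

\begin{lemma}\label{lem:G}
We have $\uh\le h$ on $B$ and $\uh=h$ on $A$. Moreover, there is a deterministic procedure which, given $u\in B$, returns a vector $G(u)$ such that $\|G(u)\|\le\Lambda$ and
\begin{equation}\label{eq:G}
\uh(u)-\uh(v)\le\inner{G(u)}{u-v}+\frac1{4n}\quad\text{for all }v\in\R^d .
\end{equation}
It makes one query if $\|h'(u)\|\le\Lambda$, and $\cO(1+d^2K^2)$ queries otherwise.
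\end{lemma}

Set $G=0$ outside $B$. We join $z$ to $z'$ by the Gaussian rotation of Maurey and Pisier \cite{Pis86}, which is also used in \cite{CCDR26,VN26}. For $0\le i\le n$ and $\theta_i=i\pi/(2n)$, let
\[
U_i:=z\cos\theta_i+z'\sin\theta_i,\qquad V_i:=-z\sin\theta_i+z'\cos\theta_i,\qquad W_i:=\inner{G(U_i)}{V_i}.
\]

\begin{lemma}\label{lem:slope}
For $(z,z')\in\cE$, the numbers $T_i:=4(W_i)_+/H$ satisfy $\frac1n\sum_{i=1}^nT_i>1$.
\end{lemma}

Thus a large weight forces some $W_i$ to be large. We can favor such pairs by shifting $V_i$ along $G(U_i)$. With $\beta:=1/(16\Lambda^2)$, the shift by $\beta G(U_i)$ has likelihood ratio
\[
S_i:=\exp\big(\beta W_i-\beta^2\|G(U_i)\|^2/2\big).
\]

\subsection{The algorithm and its complexity}

Inspecting all $n$ angles would cost order $\sqrt d$ queries. The next lemma lets us inspect $\cO(1)$ of them on average. It is a stopping-time version of a device in Section 3.1 of \cite{VN26}, which combines doubling blocks, increasing thresholds and random swaps. Let
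\[
a_j:=6(j+1)^4(j+2)^44^{-j},\qquad a:=\sum_{j\ge0}a_j .
\]

\begin{lemma}\label{lem:stop}
There are explicit functions $I_j:[0,\infty)^{2^j}\to[0,1]$, $j\ge0$, such that:
\begin{itemize}
\item[a)] $I_j(t)\le a_j2^{-j}\sum_{l}t_l^4\,\mathbf 1\{t_l\ge1/4\}$ for every $t$;
\item[b)] $\sum_{j\ge0}\E I_j(t_1,\dots,t_{2^j})=1$ if $t_1,t_2,\dots$ are i.i.d.\ and nonnegative with mean greater than $1$.
\end{itemize}
\end{lemma}

Put $\kappa:=a\exp(2-1/(512\Lambda^2))$, and let $\Lambda_0$ be the value of $\Lambda$ for which $\kappa=1$. It is an absolute constant. For $\Lambda\le\Lambda_0$ we have $\kappa\le1$, $\Lambda\le1/32$ and $\beta\ge32$.

\begin{algorithm}[H]
\caption{A promise-free RGO for arbitrary centers}\label{alg:every}
\begin{algorithmic}
\STATE 0. Choose one of steps 1--4, with probabilities proportional to $1,e,1,\kappa$. If it accepts, return $c+\sqrt\eta\,z$; otherwise repeat step 0;
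\STATE 1. Draw $z\sim\gamma$ and accept with probability $e^{-h(z)}$;
\STATE 2. Draw $(z,z')\sim\gamma\otimes\gamma$ and accept with probability $\min\{w,e\}/e$;
\STATE 3. Draw $(z,z')\sim\gamma\otimes\gamma$ conditioned on $\|z\|>R$, and accept with probability $\gamma(\|\cdot\|>R)\,(w-e)_+$;
\STATE 4. Draw $j$ with probability $a_j/a$ and set $m=2^j$. Draw $i_1,\dots,i_m\in\{1,\dots,n\}$ and $r\in\{1,\dots,m\}$ uniformly and independently. Draw $U\sim\gamma$ and $V\sim\cN(\beta G(U),I)$, and define $(z,z')$ by $(U_{i_r},V_{i_r})=(U,V)$. Reject if $(z,z')\notin\cE$. Otherwise accept with probability
\begin{equation}\label{eq:acc}
\frac{a\,(e^H-e)\,I_j(T_{i_1},\dots,T_{i_m})}{\kappa\,a_j\,\bar S},\qquad\text{where }\bar S:=\frac1m\sum_{l=1}^mS_{i_l}.
\end{equation}
\end{algorithmic}
\end{algorithm}

Step 1 is the trial of Algorithm \ref{alg:rej}, and it ensures termination when $\gamma(A)=0$. Steps 2--4 split the weight $w$ into three parts. Our second main result is the following.

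\begin{theorem}\label{thm:every}
For every $\Lambda\in(0,\Lambda_0]$, all acceptance probabilities in Algorithm \ref{alg:every} lie in $[0,1]$, and the algorithm is a promise-free RGO. Its expected number of queries is $\cO(\gamma(A)^{-2})$ if $K\le\Lambda$, and in all cases is
\begin{equation}\label{eq:cost}
\cO\Big(\gamma(A)^{-2}\big(1+d^2K^2e^{-1/(512\Lambda^2)}\big)\Big).
\end{equation}
\end{theorem}

To apply the theorem, we obtain $\ell$ from the bundle method of \cite{LC21}. It starts at $x_0=y$. At iteration $j$, it takes the maximum $f_j$ of the cuts at $x_0,\dots,x_{j-1}$ and computes the minimizer $x_j$ of $f_j+\|\cdot-y\|^2/(2\eta)$. The gap $\delta_j$ is the best value of $f+\|\cdot-y\|^2/(2\eta)$ among $x_0,\dots,x_j$, minus the minimum of the model problem. The aggregate cut is $\ell=f_j(x_j)+\inner{y-x_j}{\cdot-x_j}/\eta$. It lies below $f$, and $\delta_j\to0$ for every finite convex $f$.

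\begin{corollary}\label{cor:holder}
Let $\Lambda=\Lambda_0$, run the bundle method until $\delta_j\le\Lambda_0/2$, and pass the aggregate cut to Algorithm \ref{alg:every}. Suppose that
\begin{equation}\label{eq:osc}
\sqrt\eta\,\|f'(u)-f'(v)\|\le\Lambda_0/4\quad\text{whenever }\|u-v\|\le20\sqrt{\eta d}.
\end{equation}
Then, at every center $y$, the bundle method makes $\cO(\log(2+\sqrt\eta\|f'(y)\|))$ queries, and Algorithm \ref{alg:every} makes $\cO(1)$ expected queries. Under \eqref{eq:holder}, condition \eqref{eq:osc} holds for
\[
\eta\le\frac{c_0}{L^{2/(1+\alpha)}\,d^{\alpha/(1+\alpha)}},
\]
where $c_0>0$ is an absolute constant. If $f$ is $M$-Lipschitz and $\eta\le c_0/(4M^2)$, the total expected cost is $\cO(1)$.
\end{corollary}

\begin{remark}
By \eqref{eq:cost}, taking $\Lambda^{-2}$ to be a large multiple of $\log(2+dK)$ gives cost $\cO(\gamma(A)^{-2})$ even when $h$ is steep on most of $B$. It then suffices that $A$ has constant Gaussian measure, and the worst-case Lipschitz constant enters only through a logarithm. A poor choice of $\Lambda\le\Lambda_0$ affects the running time and nothing else.
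\end{remark}

\subsection{Subgradients are necessary}

Under the promise $\eta M^2\le1$, a constant expected number of function values gives an exact sample \cite{VN26}. Without a promise this is impossible, even on very flat potentials.

\begin{theorem}\label{thm:values}
Fix $y$ and $\eta$. Suppose that an RGO queries only function values and is exact for all linear potentials $f=\inner{v}{\cdot}$, $v\in\R^d$. Then, for Lebesgue-almost every $v$, it makes at least $d$ queries with probability one. In particular, this happens for some $M$-Lipschitz potential, however small $M>0$ is.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

An RGO can be exact for every convex potential without paying the factor $d$ in its stepsize. For Lipschitz potentials, the original rejection sampler achieves this along ASF once the initial point is spread out. Algorithm \ref{alg:every} achieves it at every center and covers semi-smooth potentials. That algorithm is a result about query complexity: its constants are large, and we have not tried to make its arithmetic efficient. One question remains open. Theorem \ref{thm:chain} bounds the cost by a function of $\eta M^2$ for all stepsizes, whereas Corollary \ref{cor:holder} needs $\eta M^2$ below a fixed constant. We do not know whether a single promise-free RGO has such a bound for all stepsizes and all centers.

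\appendix

\section{Technical results}\label{sec:tech}

In this appendix, $f$ is convex and Lipschitz, and $\exp(-f)$ is integrable. The first lemma is known (see, e.g., \cite{KMP24}). The second is a discrete form of Wang's Harnack inequality \cite{Wang97}, proved by shifting as in \cite{AC23}. We include the short proofs.

\begin{lemma}\label{lem:couple}
For all $y,y'$, there are $X\sim\pi_y$ and $X'\sim\pi_{y'}$ with $\|X-X'\|\le\|y-y'\|$ almost surely.
\end{lemma}

\begin{proof}
Suppose first that $\nabla f$ is Lipschitz. Run the Langevin diffusions for $\pi_y$ and $\pi_{y'}$ from the same point with the same Brownian motion. By monotonicity of $\nabla f$, their difference $D_t$ satisfies
\[
\frac\eta2\frac{d}{dt}\|D_t\|^2\le-\|D_t\|^2+\|D_t\|\,\|y-y'\| .
\]
Hence $\|D_t\|\le\|y-y'\|$ for all $t$. Any weak limit point of the joint law as $t\to\infty$ is the required coupling. For general $f$, apply this to the Moreau envelopes of $f$, which converge to $f$ uniformly, and take a weak limit point again.
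\end{proof}

\begin{lemma}\label{lem:harnack}
If $X_0=x$ and $k\ge1$, then $1+\chi^2(\rho_k\|\pi)\le\exp\big(\E_\pi\|X-x\|^2/(k\eta)\big)$.
\end{lemma}

\begin{proof}
Say that bounded nonnegative functions $(F_1,F_2)$ have property $(t)$ if $F_1(x)^2\le e^{\|x-x'\|^2/t}F_2(x')$ for all $x,x'$. By Jensen's inequality and Lemma \ref{lem:couple}, $(\Pi F_1,\Pi F_2)$ then has property $(t)$ too. For any $v\in\R^d$, a Gaussian change of mean and the Cauchy--Schwarz inequality give
\[
(PF_1(x))^2\le e^{\|v\|^2/\eta}\,P(F_1^2)(x+v).
\]
Taking $v=\eta(x'-x)/(t+\eta)$ shows that $(PF_1,PF_2)$ has property $(t+\eta)$. If we know only that $F_1^2\le F_2$, then $v=x'-x$ gives property $(\eta)$.

The transition operator of ASF is $Q=P\Pi$. Therefore $(Q^k\phi,Q^k(\phi^2))$ has property $(k\eta)$ for every bounded $\phi\ge0$. Integrating over $x'\sim\pi$ gives
\[
(Q^k\phi(x))^2\int e^{-\|x-x'\|^2/(k\eta)}\,\pi(dx')\le\int\phi^2\,d\pi .
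\]
Apply Jensen's inequality to the integral on the left, and take the supremum over $\phi$ with $\int\phi^2d\pi\le1$.
\end{proof}

\section{Missing proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:regular}]
Write the density of $X_k$ as $u_ke^{-f}$, and let $p$ be the kernel of $P$. We have $\pi_y(x)=e^{-f(x)}p(x,y)/Pe^{-f}(y)$. Hence $Y_k$ has density $P(u_ke^{-f})=v_kPe^{-f}$ with $v_k=\Pi u_k$, and $X_{k+1}$ has density
\[
\int v_k(y)\,Pe^{-f}(y)\,\pi_y(x)\,dy=e^{-f(x)}Pv_k(x).
\]
Thus $u_{k+1}=Pv_k$. The function $u_0$ is $(M+\lambda)$-log-Lipschitz. If $u$ is $K$-log-Lipschitz, the coupling of Lemma \ref{lem:couple} gives
\[
\Pi u(y)=\E u(X)\le e^{K\|y-y'\|}\,\E u(X')=e^{K\|y-y'\|}\,\Pi u(y').
\]
These expectations are finite because $\pi_y$ has Gaussian tails. The same inequality holds for $P$, by using a common $\xi$. The lemma follows by induction.
\end{proof}

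\begin{proof}[\bf Proof of Theorem \ref{thm:chain}]
By \eqref{eq:N}, \eqref{eq:ell} and Lemma \ref{lem:regular},
\[
\E N_k\le e^{\delta+\eta M^2/2}\int v_k\,Pe^{-f}\,\frac{e^{-f}}{Pe^{-f}}=e^{\delta+\eta M^2/2}\int v_ke^{-f}.
\]
The last integral is finite, since $Pe^{-f}\ge e^{-f}\,\E e^{-M\sqrt\eta\|\xi\|}$ and $\int v_kPe^{-f}=1$. Its integrand is $(2M+\lambda)$-log-Lipschitz. Lemma \ref{lem:heat} with $a=v_k$ and $b=e^{-f}$ now gives $\int v_ke^{-f}\le e^{\eta(2M+\lambda)^2/8}$, which proves \eqref{eq:main}. For the last claim, take $\lambda=\eta^{-1/2}$. The exponent is then at most $1/2+9/8$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:sharp}]
a) We have $\ell_*\le f(y)$, and Gaussian concentration gives $Pe^{-f}\le\exp(-Pf+\eta M^2/2)$. Since $Y_0\sim\cN(0,\eta I)$, relation \eqref{eq:N} and Jensen's inequality yield
\[
\log\E N_0\ge\E[Pf(Y_0)-f(Y_0)]-\frac{\eta M^2}2=(\sqrt2-1)M\sqrt\eta\,\E\|\xi\|-\frac{\eta M^2}2 .
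\]
Finally, $\E\|\xi\|\ge\E\|\xi\|_1/\sqrt d=\sqrt{2d/\pi}$ and $(\sqrt2-1)\sqrt{2/\pi}>0.33$.

b) The number $\ell_*$ is at most the optimal value of the proximal subproblem, which equals $f(y)-\eta M^2/2$ when $\|y\|\ge\eta M$. The density of $Y_0$ is $Pe^{-f}/\int e^{-f}$, so \eqref{eq:N} gives $\E N_0\ge e^{\eta M^2/2}\,\pi(\|x\|\ge\eta M)$. Under $\pi$, the variable $M\|X\|$ has law $\mathrm{Gamma}(d,1)$. Hence the last probability tends to one.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:total}]
The query count follows from Theorem \ref{thm:chain}. For any $b\in\R^d$, integration by parts gives
\[
d=\E_\pi\inner{X-b}{\nabla f(X)}\le M(\E_\pi\|X-b\|^2)^{1/2}.
\]
With $b=x^0$, we get $d/M\le\sqrt{\cM_2}$. With $b=\E_\pi X$, we get $d^2\le M^2dC_P$, and so $\eta\le C_P$.

The variable $\Gamma=M\|X_0-x^0\|$ has law $\mathrm{Gamma}(d,1)$, and $\E e^{\Gamma/2}=2^d$. Hence $\Gamma\le2d+2\log(2/\varepsilon)$ with probability at least $1-\varepsilon/2$. Every initial point $x$ in this event satisfies
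\[
(\E_\pi\|X-x\|^2)^{1/2}\le D:=3\sqrt{\cM_2}+2\sqrt{C_P}\log(2/\varepsilon).
\]
Let $t=k\eta/2$, so that $t\ge2D\sqrt{C_P}\ge4C_P\log(2/\varepsilon)$. Apply Lemma \ref{lem:harnack} to the first $k/2$ iterations from $x$, and Theorem \ref{thm:outer} to the rest. Since $\eta\le C_P$, the final $\chi^2$-divergence is at most
\[
\exp\Big(\frac{D^2}t-\frac t{C_P}\Big)\le\exp\Big(-\frac{3t}{4C_P}\Big)\le\Big(\frac\varepsilon2\Big)^3 .
\]
The total variation error from $x$ is therefore at most $\varepsilon/2$. Averaging over $X_0$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:G}]
Taking $z=u$ shows that $\uh\le h$ on $B$. Suppose that $u\in B$ and $\|h'(u)\|\le\Lambda$. For all $z$ and $v$,
\[
h(z)+\Lambda\|v-z\|\ge h(u)+\inner{h'(u)}{z-u}+\inner{h'(u)}{v-z}=h(u)+\inner{h'(u)}{v-u}.
\]
Thus $\uh(u)=h(u)$, and $G(u)=h'(u)$ satisfies \eqref{eq:G}.

Otherwise $K>\Lambda$, and we apply the subgradient method to $\phi=h+\Lambda\|u-\cdot\|$ on $B$. Let $z_1=u$, and let $s_i$ be the sum of $h'(z_i)$ and a subgradient of $\Lambda\|u-\cdot\|$ at $z_i$. Then $\|s_i\|\le2K$. Let $e_i=s_i/\|s_i\|$, with $e_i=0$ if $s_i=0$, and let $z_{i+1}$ be the projection of $z_i-2Re_i/\sqrt i$ onto $B$. The standard telescoping estimate \cite{Zin03} gives, for every $z\in B$,
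\[
\sum_{i=1}^k\inner{e_i}{z_i-z}\le\frac{(4R)^2\sqrt k}{4R}+\sum_{i=1}^k\frac R{\sqrt i}\le6R\sqrt k .
\]
Hence $\min_{i\le k}\inner{s_i}{z_i-z}\le12RK/\sqrt k$.

Let $h_k$ be the maximum of the cuts of $h$ at $z_1,\dots,z_k$, and define $\uh_k$ from $h_k$ as $\uh$ is defined from $h$. For every $i\le k$ we have $h_k(z)+\Lambda\|u-z\|\ge\phi(z_i)-\inner{s_i}{z_i-z}$. Therefore
\[
\min_{i\le k}\phi(z_i)-\uh_k(u)\le12RK/\sqrt k .
\]
The left side is computable, and we stop when it is at most $1/(4n)$. This happens for some $k=\cO(1+d^2K^2)$. Return the subgradient $G(u)$ of $\uh_k$ at $u$ with least norm. Then $\|G(u)\|\le\Lambda$. Since $\phi(z_i)\ge\uh(u)$ for all $i$,
\[
\uh(v)\ge\uh_k(v)\ge\uh_k(u)+\inner{G(u)}{v-u}\ge\uh(u)-\frac1{4n}+\inner{G(u)}{v-u}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:slope}]
All the points $U_i$ lie in $B$, and $U_0=z$, $U_n=z'$. By Lemma \ref{lem:G}, $H\le\uh(U_n)-\uh(U_0)$. With $\theta=\pi/(2n)$, we have $U_i-U_{i-1}=V_i\sin\theta+U_i(1-\cos\theta)$. So \eqref{eq:G} and $\Lambda\le1$ give
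\[
\uh(U_i)-\uh(U_{i-1})\le\theta\,(W_i)_++\theta^2R+\frac1{4n}.
\]
Summing over $i$ and using $n\theta^2R\le\pi^2/40<1/4$, we obtain $H\le\frac\pi{2n}\sum_{i=1}^n(W_i)_++\frac12$. Since $H>1$, the average of the $(W_i)_+$ is at least $H/\pi$. The average of the $T_i$ is then at least $4/\pi>1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:stop}]
Let $b_r=(r+1)/(r+2)$ and $m=2^j$. Define $\chi_j(t)$ to be $1$ if $j$ is the least $r\ge0$ for which the average of $t_1,\dots,t_{2^r}$ is at least $b_r$, and $0$ otherwise. Set $I_0=\chi_0$. For $j\ge1$, let $I_j(t)$ be the expectation of $\chi_j$ after each pair $(t_l,t_{l+m/2})$, $l\le m/2$, is swapped independently with probability $1/2$.

a) We may assume that $I_j(t)>0$. The average of $t$ is then at least $1/2$, so $\tau:=m^{-1}\sum_lt_l^4\ge1/16$. The entries below $1/4$ contribute at most $1/256\le\tau/2$ to $\tau$. It therefore suffices to prove that $I_j(t)\le a_j\tau/2$. This is clear for $j=0$.

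Let $j\ge1$. If $\chi_j=1$ after the swaps, then the full average exceeds the average of the first half by more than $b_j-b_{j-1}=1/((j+1)(j+2))$. This difference equals $m^{-1}\sum_{l\le m/2}\sigma_l(t_{l+m/2}-t_l)$, where the $\sigma_l$ are independent random signs. As the entries are nonnegative, its fourth moment is at most
\[
3m^{-4}\Big(\sum_{l\le m/2}(t_{l+m/2}-t_l)^2\Big)^2\le3m^{-4}\Big(\sum_{l\le m}t_l^2\Big)^2\le3m^{-2}\tau .
\]
Markov's inequality gives $I_j(t)\le3(j+1)^4(j+2)^44^{-j}\tau=a_j\tau/2$.

b) The swaps preserve the law of an i.i.d.\ sequence, so $\E I_j=\E\chi_j$. Since $b_r<1$, the law of large numbers shows that $\sum_j\chi_j=1$ almost surely.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:every}]
\emph{Acceptance probabilities.} Step 1 is valid because $h\ge0$, and step 2 is clearly valid. For step 3, note that $w\le e^R$, while Gaussian concentration gives $\gamma(\|\cdot\|>R)\le e^{-8d}\le e^{-R}$.

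For step 4, let $(z,z')\in\cE$ and suppose that $T_i\ge1/4$. Then $W_i\ge H/16\ge1/16$ and $T_i\le4W_i\le e^{4W_i}$. Using $\beta\ge32$ and $\|G\|\le\Lambda$, we get
\[
e^HT_i^4\le e^{32W_i}\le e^{\beta W_i-(\beta-32)/16}\le S_i\exp\Big(2-\frac\beta{16}+\frac{\beta^2\Lambda^2}2\Big)=\frac\kappa a\,S_i .
\]
Lemma \ref{lem:stop}(a) now yields $e^HI_j(T_{i_1},\dots,T_{i_m})\le\kappa a_j\bar S/a$. Hence \eqref{eq:acc} lies in $[0,1]$.

\emph{Exactness.} The map $(z,z')\mapsto(U_i,V_i)$ preserves $\gamma\otimes\gamma$. So, given $j,i_1,\dots,i_m$ and $r$, the pair drawn in step 4 has density $S_{i_r}$ with respect to $\gamma\otimes\gamma$. Averaging over $r$ gives the density $\bar S$. The probability \eqref{eq:acc} does not depend on $r$. The accepted pairs therefore have density
\[
\mathbf 1_\cE\,\frac{e^H-e}{\kappa}\sum_{j\ge0}\E\,I_j(T_{i_1},\dots,T_{i_{2^j}})=\frac1\kappa\,(w-e)_+\,\mathbf 1\{\|z\|\le R\}.
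\]
Here the expectation is over the uniform indices, and the equality uses Lemmas \ref{lem:slope} and \ref{lem:stop}(b). The pairs accepted in steps 2 and 3 have densities $\min\{w,e\}/e$ and $(w-e)_+\mathbf 1\{\|z\|>R\}$. We add the four steps with their weights and integrate out $z'$. One trial then accepts $z$ according to the measure
\begin{equation}\label{eq:accepted}
\frac{1}{2+e+\kappa}\Big(1+\int_Ae^h\,d\gamma\Big)\,e^{-h(z)}\,\gamma(dz).
\end{equation}
This is a positive multiple of $e^{-h}\gamma$, and each trial makes finitely many queries. Hence the algorithm stops almost surely and is exact.

\emph{Cost.} By the Cauchy--Schwarz inequality, the mass of \eqref{eq:accepted} is at least
\[
\frac16\int_Ae^h\,d\gamma\int_Ae^{-h}\,d\gamma\ge\frac{\gamma(A)^2}6 .
\]
Let $q$ bound the number of queries needed to evaluate $G$. Steps 1--3 make at most two queries each, and step 4 makes at most $2+(2^j+1)q$. Since $\sum_j2^ja_j<\infty$, a trial costs $\cO(1+\kappa q)$ in expectation. The trials are i.i.d., so Wald's identity bounds the total by $\cO((1+\kappa q)/\gamma(A)^2)$. Lemma \ref{lem:G} gives $q=1$ if $K\le\Lambda$, and $q=\cO(1+d^2K^2)$ in general.
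\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:holder}]
We count the bundle iterations as in \cite{LC24}. Let $r_j=\|x_j-x_{j-1}\|/\sqrt\eta$. The model $f_j$ contains the cut at $x_{j-1}$. Applying \eqref{eq:osc} along a subdivision of the segment $[x_{j-1},x_j]$, we get
\[
\delta_j\le f(x_j)-f_j(x_j)\le\inner{f'(x_j)-f'(x_{j-1})}{x_j-x_{j-1}}\le\frac\Lambda4(1+r_j)r_j .
\]
For $j\ge2$, strong convexity of the model problem and $f_j\ge f_{j-1}$ give $\delta_j+r_j^2/2\le\delta_{j-1}$. If $\delta_j>\Lambda/2$, then $r_j>1$ and $\delta_j\le r_j^2/2$, so $\delta_j\le\delta_{j-1}/2$. Since $r_1=\sqrt\eta\|f'(y)\|$, the iteration bound follows.

By \eqref{eq:osc}, any two values of $h'$ on $B$ differ by at most $\Lambda/4$ in norm. Write the best bundle iterate as $c+\sqrt\eta\,\tilde z$. The stopping test reads $h(\tilde z)+\|\tilde z\|^2/2\le\Lambda/2$, so $\|\tilde z\|\le1$. Let $u$ be a unit vector with $\inner{h'(\tilde z)}{u}=\|h'(\tilde z)\|$. Convexity and $h\ge0$ give
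\[
\frac\Lambda2\ge h(\tilde z)-h(\tilde z-u)\ge\inner{h'(\tilde z-u)}{u}\ge\|h'(\tilde z)\|-\frac\Lambda4 .
\]
Hence $K\le\Lambda$. For $\|z\|\le R$ we then have $h(z)\le\Lambda/2+\Lambda(R+1)\le R$. So $A$ is the whole ball of radius $R$, and $\gamma(A)\ge1-e^{-8}$. Theorem \ref{thm:every} gives the expected cost $\cO(1)$.

Under \eqref{eq:holder}, condition \eqref{eq:osc} follows from $\sqrt\eta\,L(20\sqrt{\eta d})^\alpha\le\Lambda_0/4$, so we may take $c_0=(\Lambda_0/80)^2$. In the Lipschitz case we also have $r_1\le M\sqrt\eta\le1$, which gives the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:values}]
Let $\mathbb P_\sigma$ describe a run in which $v\sim\cN(0,\sigma^2I)$ is independent of the random seed, and let $X$ be the output. For $b>0$, let $E$ be the event that the algorithm stops after at most $d-1$ queries with $\|X\|\le b$. If the theorem fails, then $\mathbb P_1(E)>0$ for some $b$.

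The first $d-1$ queries can be answered from measurements $t_i=\inner{v}{e_i}$, $1\le i\le d-1$, where the orthonormal vectors $e_i$ come from the queries by the Gram--Schmidt process. If a query lies in the span of the earlier $e_i$, or if the algorithm has stopped, we choose a new orthogonal direction by a fixed rule. Each $e_i$ is determined by the seed and $t_1,\dots,t_{i-1}$. By rotation invariance, under $\mathbb P_\sigma$ the vector $t$ has law $\cN(0,\sigma^2I_{d-1})$ and is independent of the seed. The event $E$ is determined by $t$ and the seed. Comparing Gaussian densities gives
\[
\mathbb P_\sigma(E)\ge\sigma^{-(d-1)}\,\mathbb P_1(E)\quad\text{for }\sigma\ge1 .
\]
On the other hand, exactness means that $X\sim\cN(y-\eta v,\eta I)$ given $v$. Thus $X\sim\cN(y,(\eta+\eta^2\sigma^2)I)$ under $\mathbb P_\sigma$. It follows that $\mathbb P_\sigma(E)\le\mathbb P_\sigma(\|X\|\le b)\le C\sigma^{-d}$, with $C$ independent of $\sigma$. The two bounds contradict each other as $\sigma\to\infty$.
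\end{proof}

\end{document}
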